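# A Short Proof of the MSE Reduction Theorem for MRAM Writes via the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing to a magnetic random-access memory (MRAM) is costly in energy, so it pays to spend more on the significant bits of a word. Kim, Jeon, Choi, Guyot, and Cassuto allocate write-currents and write-durations by an iterative water-filling algorithm. Their main theorem assumes an exponential model of write failures, no latency constraint, initial currents equal to twice the critical current, and a normalized energy budget above $2B(B-1)\log 2$ for a $B$-bit word. It states that the resulting mean squared error (MSE) is at most $\frac{3B}{2}\cdot\frac{2^B}{4^B-1}$ times that of uniform allocation. The original proof goes through the Karush–Kuhn–Tucker (KKT) conditions of two convex problems. In this paper, we derive the theorem from the arithmetic–geometric mean (AM–GM) inequality and the inequality $(i-2)^2\ge 0$. Under the same assumptions, the argument also shows that the output of the algorithm is the unique *global* minimizer of the MSE, a question that the original analysis left open.

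## I. Introduction

An MRAM cell is written by a current pulse. A stronger or longer pulse is less likely to fail, but it consumes more energy. When the cells store a number, a failure in a high-order bit does far more damage than one in a low-order bit. Hence, a limited energy budget should be divided unevenly.

Kim *et al.* [1], [2] cast this task as a *biconvex* problem and update the durations and the currents in turn. Their main guarantee [1, Theorem 21] is an MSE reduction that is exponential in the word length $B$. It concerns their exponential failure model without a latency constraint, and requires a budget $\mathcal E>2B(B-1)\log 2$ and normalized starting currents $(2,\ldots,2)$.

However, the proof is much longer than the statement requires. It solves the KKT system for the durations [1, Theorem 15, Appendix C] and a second KKT system for the currents [1, Theorem 17, Appendix E]. It then deduces that the MSE never increases [1, Lemma 18], and finally eliminates a dual variable [1, Lemma 20, Appendix F]. The conference version also shows that the iteration is stationary after one step, again from the KKT conditions [2, Corollary 16]. Both papers leave global optimality undecided, although [1] supports it numerically.

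In this paper, we bound the MSE over currents and durations *jointly*. The geometric mean of the per-bit errors depends only on $\sum_b (i_b-1)t_b$, and this sum is at most a quarter of the energy. One explicit allocation attains the resulting bound. An alternating search that has this allocation available must select it and keep it, and two substitutions confirm the same for the water-filling formulas. The proof needs no optimality conditions or convergence analysis, and takes only definitions from [1].

Each ingredient has a history. Equalizing exponentially decaying errors is the classical rule for allocating bits among quantizers [3], and its treatment by AM–GM is standard [4, Ch. 8]. Closest to our argument, Augustine *et al.* [5, Theorems 1 and 2] apply AM–GM to energy allocation in inexact computing. Their gain for geometric weights, taken with ratio 4, is the reciprocal of the ratio above. Those problems have one variable per component, whereas the MRAM problem has two and is not convex. The efficiency of twice the critical current for a single cell was found by Dunn and Kamenev [6], and appears for the present model in [1, Lemma 8]. The allocation itself is due to [1], [2]. Our contribution is to combine the single-cell bound with AM–GM, which replaces the KKT analysis and yields global optimality under the assumptions above.

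Section II fixes the metrics, and Section III recalls the problem and the algorithms. Section IV contains the entire proof. Section V examines two of the assumptions, and Section VI concludes.

## II. Metrics for Write Operations

We use the model of [1]. Logarithms are natural, and $b$ ranges over $0,\ldots,B-1$, where $B\ge1$. Bit $b$ is written with normalized current $i_b$ for normalized duration $t_b$, where $i_b=1$ is the critical current. Its error probability is modeled as $c'e^{-2(i_b-1)t_b}$ with a device constant $c'>0$. As in [1, Theorem 21], all results refer to this exponential proxy.

*Definition 1 (Energy and MSE):* For $\mathbf i=(i_0,\ldots,i_{B-1})$ and $\mathbf t=(t_0,\ldots,t_{B-1})$, let

$$
\mathsf E(\mathbf i,\mathbf t)=\sum_b i_b^2t_b,\qquad
\mathsf{MSE}(\mathbf i,\mathbf t)=c'\sum_b d_b,\qquad
d_b=4^b e^{-2(i_b-1)t_b}. \tag{1}
$$

*Definition 2 (Uniform Allocation):* The uniform allocation of a budget $\mathcal E>0$ is

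$$
\mathbf i^{(0)}=(2,\ldots,2),\qquad \mathbf t^{(0)}=\frac{\mathcal E}{4B}(1,\ldots,1).
$$

## III. Optimization Problem and Iterative Algorithms

### A. Optimization Problem

The problem of [1] is

$$
\begin{aligned}
&\underset{\mathbf i,\mathbf t}{\text{minimize}} && \mathsf{MSE}(\mathbf i,\mathbf t)\\
&\text{subject to} && \mathsf E(\mathbf i,\mathbf t)\le\mathcal E,\qquad i_b\ge1+\epsilon,\quad t_b\ge0\quad\text{for all } b.
\end{aligned} \tag{2}
$$

Here $0<\epsilon\le1$, so that $\mathbf i^{(0)}$ is an admissible starting point. No latency constraint is imposed.

### B. Iterative Algorithms

Both algorithms of [1] compute $\mathbf t^{(k+1)}$ from $\mathbf i^{(k)}$ and then $\mathbf i^{(k+1)}$ from $\mathbf t^{(k+1)}$, for $k=0,1,\ldots$. A stopping criterion is tested after each such round. We write $(\mathbf i^*,\mathbf t^*)$ for the output.

**Algorithm 1 (alternating convex search).** Each update solves (2) over one of the two vectors, with the other held fixed.

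**Algorithm 2 (iterative water-filling).** The updates are

$$
t_b=\max\left\{0,\ \frac{1}{2(i_b-1)}\log\frac{2\cdot4^b(i_b-1)\nu'}{i_b^2}\right\}, \tag{3}
$$

$$
i_b=\max\left\{1+\epsilon,\ \frac1{2t_b}W\!\left(\frac{2\cdot4^b\,t_be^{2t_b}}{\mu}\right)\right\}. \tag{4}
$$

The Lambert function $W$ is defined by $W(ze^z)=z$ for $z\ge0$. In each update, the parameter $\nu'>0$ or $\mu>0$ is chosen to make the energy equal to $\mathcal E$. We will need (4) only when all $t_b>0$.

*Remark 3 (Choice of Parameter):* In either update, all coordinates are monotone in the parameter, in the same direction, and the energy is strictly increasing in each coordinate. Hence, all parameter values that give energy $\mathcal E$ give the same vector. To evaluate an update, it suffices to exhibit one such value.

## IV. Global Optimality and MSE Reduction

### A. Global Minimizer

Define

$$
D=2^{B-1}e^{-\mathcal E/(2B)},\qquad
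\widetilde t_b=\frac12\log\frac{4^b}{D}=\frac{\mathcal E}{4B}+\left(b-\frac{B-1}{2}\right)\log2. \tag{5}
$$

The first expression for $\widetilde t_b$ shows that every $d_b$ equals $D$ at $(\mathbf i^{(0)},\widetilde{\mathbf t})$. The second shows that the energy there is $4\sum_b\widetilde t_b=\mathcal E$.

**Lemma 4.** *If $\mathcal E>2B(B-1)\log2$, then all $\widetilde t_b$ are positive and $(\mathbf i^{(0)},\widetilde{\mathbf t})$ is the unique global minimizer of (2).*

*Proof:* The hypothesis says that $D<1$, so all $\widetilde t_b$ are positive and the point is feasible. For any feasible $(\mathbf i,\mathbf t)$,

$$
4\sum_b(i_b-1)t_b=\sum_b i_b^2t_b-\sum_b(i_b-2)^2t_b\le\mathcal E. \tag{6}
$$

By AM–GM and (6),

$$
\frac1B\sum_b d_b\ \ge\ \Big(\prod_b d_b\Big)^{1/B}
=2^{B-1}\exp\Big(-\frac2B\sum_b(i_b-1)t_b\Big)\ \ge\ D. \tag{7}
$$

The point $(\mathbf i^{(0)},\widetilde{\mathbf t})$ attains this bound. Conversely, equality throughout (7) forces $d_b=D<1$, and hence $t_b>0$, for every $b$. It also forces equality in (6), so $i_b=2$. Then $d_b=D$ gives $t_b=\widetilde t_b$. ∎

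### B. MSE Reduction of the Algorithms

**Theorem 5.** *Suppose that $\mathcal E>2B(B-1)\log2$, and run Algorithm 1 or Algorithm 2 on (2) from $\mathbf i^{(0)}=(2,\ldots,2)$. Then $(\mathbf i^{(k)},\mathbf t^{(k)})=(\mathbf i^{(0)},\widetilde{\mathbf t})$ for all $k\ge1$. In particular, the output is the unique global minimizer of (2), and*

$$
\mathsf{MSE}(\mathbf i^*,\mathbf t^*)=\mathsf{MSE}(\mathbf i^{(0)},\widetilde{\mathbf t})=c'\cdot\frac B2\cdot2^B\,e^{-\mathcal E/(2B)}, \tag{8}
$$

$$
\mathsf{MSE}(\mathbf i^{(0)},\mathbf t^{(0)})=c'\cdot\frac{4^B-1}{3}\,e^{-\mathcal E/(2B)}. \tag{9}
$$

*Hence, the MSE reduction ratio is*

$$
\gamma=\frac{\mathsf{MSE}(\mathbf i^*,\mathbf t^*)}{\mathsf{MSE}(\mathbf i^{(0)},\mathbf t^{(0)})}
=\frac{3B}{2}\cdot\frac{2^B}{4^B-1}\approx\frac{3B}{2}\cdot2^{-B}. \tag{10}
$$

*Proof:* The first update of Algorithm 1 minimizes over a set of feasible points that contains $(\mathbf i^{(0)},\widetilde{\mathbf t})$, so it returns this point by Lemma 4. The same then applies to each later update.

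For Algorithm 2, take $\nu'=2/D$ and $\mu=D/2$. At $\mathbf i^{(0)}$, rule (3) gives $\frac12\log(4^b/D)=\widetilde t_b$. At $\widetilde{\mathbf t}$, we have $4^b=De^{2\widetilde t_b}$, so rule (4) gives

$$
\frac{W\big(4\widetilde t_b\,e^{4\widetilde t_b}\big)}{2\widetilde t_b}=2.
$$

Both results have energy $\mathcal E$, so they are the updates by Remark 3. Every later round repeats the first.

Finally, (8) equals $c'BD$, and (9) is the geometric sum $c'\sum_b4^be^{-\mathcal E/(2B)}$. Their quotient is (10). ∎

Theorem 5, together with Lemma 4, contains [1, Lemma 20 and Theorem 21] under the same hypotheses, and the upper bound on $\gamma$ stated there holds with equality. For $B=8$, the hypothesis is $\mathcal E>112\log2\approx77.6$, and $1/\gamma=65535/3072\approx21.3$. By Lemma 4, no feasible allocation improves on this factor.

## V. Roles of Energy Budget and Starting Point

This section is not needed for Theorem 5.

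### A. Small Energy Budgets

Below the threshold, $\widetilde t_0$ is negative and the allocation (5) is infeasible. The first update is still globally optimal.

**Proposition 6.** *For every $\mathcal E>0$, let $\mathbf t^{(1)}$ be the first duration update of either algorithm from $\mathbf i^{(0)}=(2,\ldots,2)$. Then $(\mathbf i^{(0)},\mathbf t^{(1)})$ is a global minimizer of (2).*

*Proof:* See the Appendix. ∎

### B. Other Starting Points

*Remark 7 (Starting Point):* The assumption on the starting point cannot be dropped. Start Algorithm 2 from $(a,\ldots,a)$ with $a\ge1+\epsilon$, and let $\mathcal E$ be large enough that

$$
D_a=2^{B-1}\exp\left(-\frac{2(a-1)\mathcal E}{a^2B}\right)<1.
$$

With $\nu'=a^2/(2(a-1)D_a)$, rule (3) gives $t_b=\log(4^b/D_a)/(2(a-1))>0$, and the energy is $\mathcal E$. With $\mu=D_a/a$, rule (4) gives $W(2at_be^{2at_b})/(2t_b)=a$. The algorithm therefore stays at the MSE $c'BD_a$. This is the optimum (8) multiplied by $\exp\big((a-2)^2\mathcal E/(2a^2B)\big)$, which exceeds 1 whenever $a\ne2$.

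## VI. Conclusion

We proved the MSE reduction theorem of [1] by completing a square and applying AM–GM once. Under the hypotheses of that theorem, the same two inequalities identify the output of iterative water-filling as the unique global minimizer. We make no claim about the latency-constrained problem or about the exact write-failure probability, both of which lie outside that theorem.

## Appendix: Proof of Proposition 6

At $\mathbf i^{(0)}$, rule (3) reads

$$
t_b^{(1)}=\max\left\{0,\ \tfrac12\log(4^b/\theta)\right\},\qquad \theta=2/\nu'.
$$

This is the classical reverse water-filling rule [7, Ch. 10]. By continuity, some $\theta>0$ gives $4\sum_bt_b^{(1)}=\mathcal E$. The per-bit errors at this point are $m_b=4^be^{-2t_b^{(1)}}=\min\{4^b,\theta\}$.

Take any feasible $(\mathbf i,\mathbf t)$ and set $u_b=2t_b^{(1)}-i_b^2t_b/2$. The energy constraint gives $\sum_bu_b\ge0$. From $4(i_b-1)\le i_b^2$ and $e^u\ge1+u$,

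$$
d_b\ \ge\ 4^be^{-i_b^2t_b/2}=m_be^{u_b}\ \ge\ m_b+m_bu_b\ \ge\ m_b+\theta u_b.
$$

The last step holds because either $m_b=\theta$, or else $m_b<\theta$, $t_b^{(1)}=0$, and $u_b\le0$. Summing over $b$ gives $\sum_bd_b\ge\sum_bm_b$, which proves the claim for Algorithm 2. The first update of Algorithm 1 minimizes over a set of feasible points that contains this global minimizer, so it also returns a global minimizer. ∎

## References

[1] Y. Kim, Y. Jeon, H. Choi, C. Guyot, and Y. Cassuto, "Optimizing write fidelity of MRAMs via iterative water-filling algorithm," arXiv:2112.02842, Dec. 2021.

[2] Y. Kim, Y. Jeon, C. Guyot, and Y. Cassuto, "Optimizing the write fidelity of MRAMs," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, Jun. 2020. Statement numbers refer to arXiv:2001.03803.

[3] J. J. Y. Huang and P. M. Schultheiss, "Block quantization of correlated Gaussian random variables," *IEEE Trans. Commun. Syst.*, vol. 11, no. 3, pp. 289–296, Sep. 1963.

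[4] A. Gersho and R. M. Gray, *Vector Quantization and Signal Compression*. Boston, MA: Kluwer, 1992.

[5] J. Augustine, D. Fried, K. V. Palem, D.-H. Pham, and A. Shrivastava, "Algorithmic foundations of inexact computing," arXiv:2305.18705, May 2023.

[6] T. Dunn and A. Kamenev, "Optimization of the current pulse for spin-torque switches," arXiv:1102.1904, Feb. 2011.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.
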